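# The Loss Landscape of Contrastive Vision-Language Models: Dimension Collapse Eliminates Spurious Local Minima

Claude

*Autonomous unpublished manuscript*

## Abstract

Theories of multimodal contrastive learning (MCL) usually describe a global minimizer of the loss, the convergent optimal representation (COR). However, training can only be expected to find a second-order stationary point. Moreover, the dimension collapse that has been used to explain the modality gap is assumed rather than derived. Two questions follow: (1) Does training reach the COR? (2) What determines the collapsed subspaces? We study both for the population loss with unrestricted unit-norm encoders. At each temperature, for an open and dense set of continuous data distributions, we prove that **all second-order stationary points are rotations of a single global minimizer** once the embedding dimension exceeds an explicit threshold. The threshold does not involve the number of inputs, which may be infinite. The mechanism is an exact collapse of every such point into a subspace of bounded dimension. For noisy views of a homogeneous manifold, we determine this dimension up to constant factors. Finally, we show that a minimizer places the two modalities in different subspaces only where it models the data exactly, and we give data without information bias for which it must do so.

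## 1. Introduction

Contrastive vision-language models (Radford et al., 2021) map images and texts to a common sphere by minimizing a nonconvex loss. Much of their theory concerns the global minimum. Wang & Isola (2020) describe it in the unimodal case through alignment and uniformity. Yi, Douady & Chen (2026) call it the *convergent optimal representation* (COR) and use it to study the modality gap of Liang et al. (2022). They show that a gap results if images and texts are confined to two different hyperplanes. They leave the cause of this *dimension collapse* as a major open problem and suggest information bias between the modalities as a candidate.

This account rests on two unproved premises: that training finds the COR, and that the representations collapse. We show that **the two premises are linked and follow from one property of the data**.

We first study the loss landscape. For arbitrary data, every second-order stationary point in dimension $h$ is within $O(1/h)$ of the optimal loss (Theorem 1). An exact statement is harder. General results on optimization over $N$ unit vectors need dimension of order $\sqrt N$ (Boumal et al., 2016; Waldspurger & Waters, 2020), so they say nothing about a population loss.

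Our main result, Theorem 2, removes the dependence on $N$. Call the data *underfit* if, at the given temperature, the optimal model misses the conditional law of every input by a fixed amount. For such data and large $h$, **every second-order stationary point collapses, is globally optimal, and equals every other one up to rotation**. No regularizer, low-rank model or restriction on the support of the data is needed. Theorem 3 shows that underfit data are open and dense. For homogeneous data it gives a sharp critical temperature.

We then study the collapsed subspaces. Theorem 4 bounds their dimension on both sides for homogeneous data. Theorem 5 shows that **different subspaces are a sign of exact fit**. It also derives a two-hyperplane geometry from data that are symmetric in the two modalities.

## 2. Preliminary

Images and texts range over compact metric spaces $\mathcal X$ and $\mathcal Y$, which may be finite. Their laws $p$ and $q$ have full support. A positive pair has law $k(x,y)\,dp\,dq$, where $k\ge0$ is continuous and $\int k\,dp=\int k\,dq=1$. Thus $\log k$ is the pointwise mutual information. All integrals are against $p$ and $q$, and statements about encoders hold almost everywhere.

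A *pair* in dimension $h\ge2$ consists of measurable encoders $f:\mathcal X\to\mathbb S^{h-1}$ and $g:\mathcal Y\to\mathbb S^{h-1}$. Its *score* is $s(x,y)=f(x)\cdot g(y)$. Its image and text subspaces $\mathbb A$ and $\mathbb B$ are the ranges of $\int ff^\top$ and $\int gg^\top$. The temperature $\tau>0$ is fixed, and $\beta=1/\tau$.

**Definition 1** (MCL Loss). With $Z(x)=\int e^{\beta s}dq$ and $W(y)=\int e^{\beta s}dp$, let

$$\mathcal L(s)=-2\beta\iint ks+\int\log Z\,dp+\int\log W\,dq. \tag{1}$$

This is the limit of the symmetric InfoNCE loss on $N$ samples, minus $2\log N$.

**Definition 2** (COR). Let $\mathcal L^*$ be the infimum of $\mathcal L$ over pairs in all dimensions. A *COR* is a pair that attains $\mathcal L^*$.

**Definition 3** (Stable Pair). For bounded measurable fields $u(x)\perp f(x)$ and $v(y)\perp g(y)$, put

$$f_t=\frac{f+tu}{\sqrt{1+t^2|u|^2}},\qquad g_t=\frac{g+tv}{\sqrt{1+t^2|v|^2}}. \tag{2}$$

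The pair is *stable* if, for all such fields, $t\mapsto\mathcal L(f_t\cdot g_t)$ has zero first derivative and nonnegative second derivative at $t=0$.

Stable pairs are the second-order stationary points. They include all local minimizers.

**Definition 4** (Residual and Underfit Data). The *model* and *residual* of a score are

$$Q_s=\frac{e^{\beta s}}2\Big(\frac1Z+\frac1W\Big),\qquad R_s=k-Q_s .$$

An image $x$ is *fit exactly* if $R_s(x,\cdot)=0$, and likewise for a text. Along every sequence with $\mathcal L(s)\to\mathcal L^*$, the models converge in $L^2$ to the same limit $Q^*$ (Lemma 1). Put $R^*=k-Q^*$ and

$$\gamma_X=\operatorname*{ess\,inf}_x\int|R^*|\,dq,\qquad \gamma_Y=\operatorname*{ess\,inf}_y\int|R^*|\,dp .$$

The data are *underfit* if $\gamma=\min\{\gamma_X,\gamma_Y\}>0$.

## 3. Does Training Reach the COR

In this section, we characterize stable pairs, first approximately and then exactly.

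### 3.1. Stable Pairs for Arbitrary Data

**Theorem 1.** *Every stable pair in dimension $h$ satisfies $\mathcal L(s)\le\mathcal L^*+4\beta(1+\beta)/(h-1)$.*

The proof is in Sec. B.1. This bound allows spurious local minima in every dimension, and it does not show that a COR exists.

### 3.2. Stable Pairs for Underfit Data

Let $M=\max\{e^{2\beta},\max k\}$. Measure the distance between images by
$$\ell(x,x')=\int|k(x,y)-k(x',y)|\,dq,$$
and likewise for texts. For underfit data, partition $\mathcal X$ and $\mathcal Y$ into finitely many Borel cells of $\ell$-diameter at most $\delta=2^{-11}\gamma^2M^{-4}$. Let $w$ be the least positive mass of a cell, and put

$$H=2^{15}M^6w^{-2}\gamma^{-4}.$$

**Theorem 2** (Main Theorem). *Underfit data have a COR $(f^*,g^*)$ with the following properties.*

*(A1) Its image and text subspaces coincide, and their dimension is $D\le288M^2w^{-2}\gamma^{-4}$.*

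*(A2) Every COR, in any dimension, equals $(Of^*,Og^*)$ for a linear isometry $O$ defined on this subspace.*

*(A3) In every dimension $h\ge H$, every stable pair is a COR.*

The proof is in Sec. B.2. The conclusions are exact, although inputs in the same cell may all have different conditional laws and $k$ may have infinite rank.

The difficulty is to bound the rank of a pair that is not yet known to be optimal. Its Lagrange multipliers for the unit-norm constraints may vanish or be negative. We perturb the pair within its weakest directions, whose variance is at most some $\sigma$. This shows that the multipliers have integrable reciprocals after a shift proportional to $\sigma$. We then count the remaining directions. The error in the count depends on the shift divided by $\sigma$, so the unknown $\sigma$ cancels.

**Corollary 1.** *Let $\mathcal X,\mathcal Y$ be finite, the data underfit and $h\ge H$. From almost every initialization, Riemannian gradient flow on the embeddings converges to an isometric copy of $(f^*,g^*)$.*

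> **Conclusion 1:** For underfit data in high dimension, the loss itself causes dimension collapse, and the collapse eliminates spurious local minima.

### 3.3. Which Data Are Underfit

Call the data *homogeneous* if a group acts transitively on each of $\mathcal X$ and $\mathcal Y$ by homeomorphisms that preserve $p$, $q$ and $k$.

If $k>0$, let $\tau_c\in[0,\infty]$ be the supremum of those $t\ge0$ for which $t\log k$ is, up to an additive constant, an $L^2$ limit of scores. Otherwise put $\tau_c=0$.

**Theorem 3.** *At each temperature, the following hold.*

*(A4) If every row $k(x,\cdot)$ and every column $k(\cdot,y)$ takes a value outside $[e^{-2\beta},e^{2\beta}]$, the data are underfit.*

*(A5) If $p$ and $q$ have no atoms, underfit data form an open and dense subset of the admissible $k$ in the uniform norm.*

*(A6) Homogeneous data are underfit if and only if $\tau>\tau_c$. If $\tau\le\tau_c$ and $\log k$ has infinite rank, then no COR exists and every stable pair has $\mathbb A+\mathbb B=\mathbb R^h$.*

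The proof is in Sec. B.3. Part (A5) reaches data in which every image can occur with every caption. Part (A6) shows that the hypothesis of Theorem 2 is also necessary for homogeneous data with $\log k$ of infinite rank.

> **Conclusion 2:** At a fixed temperature, generic data are underfit.

## 4. What Determines the Collapsed Subspaces

In this section, we study the dimension of the subspaces and their relative position.

### 4.1. The Collapsed Dimension

Let $1=\rho_0\ge\rho_1\ge\cdots$ be the singular values of the integral operator with kernel $k$. These are the nonlinear canonical correlations between image and text.

**Theorem 4.** *For homogeneous underfit data, the following hold.*

*(A7) $D\le n+i+1$ whenever $\rho_n-\rho_i\ge2e^{2\beta}/(n+1)$.*

*(A8) $D\ge\beta e^{-2\beta}\big/\big(1-\rho_n+e^{2\beta}/(n+1)\big)$ for every $n\ge0$.*

*In particular, let $k$ be the heat kernel at time $t$ on a compact connected homogeneous Riemannian $d$-manifold. At fixed $\tau$, as $t\to0$,*
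$$D=\Theta\big(t^{-d/(d+2)}\big).$$

The proof is in Sec. B.4. The dimension is far below $t^{-d/2}$, the number of regions that the noise leaves distinguishable. By contrast, $N$ perfectly paired samples have $\rho_{N-1}=1$, and (A8) gives $D\ge\beta e^{-4\beta}N$.

> **Conclusion 3:** For homogeneous data, the ambiguity of the pairing controls the collapsed dimension.

### 4.2. One Subspace or Two

Call the data *nondegenerate log-bilinear of rank $r$* if

$$\log k(x,y)=\xi(x)\cdot\zeta(y)+\xi_0(x)+\zeta_0(y),$$

where all four functions are continuous, $\xi$ and $\zeta$ take values in $\mathbb R^r$, and the following holds. No nonzero polynomial of degree at most two in $(\xi_0,\xi)$, or in $(\zeta_0,\zeta)$, vanishes on a set of positive measure.

An example is the joint density proportional to $e^{x\cdot y}$ on $[-1,1]^r\times[-1,1]^r$. Here $\xi(x)=x$, and $\xi_0(x)=\text{const}-\sum_i\log(\sinh x_i/x_i)$ is real-analytic and not algebraic.

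**Theorem 5.** *Let $(f,g)$ minimize $\mathcal L$ among pairs in a given dimension $h$.*

*(A9) Almost every image with $f(x)\notin\mathbb B$ is fit exactly, and likewise for texts. If $f(x)\notin\mathbb B$ for almost every $x$, then $s=\tau\log k+\mathrm{const}$.*

*(A10) Suppose the data are nondegenerate log-bilinear of rank $r$, $\tau$ is sufficiently small and $h\ge r+4$. Then minimizers exist, and each has $f\notin\mathbb B$ and $g\notin\mathbb A$ almost everywhere. If $h=r+4$, then $\mathbb A$ and $\mathbb B$ are hyperplanes with orthogonal normals.*

The proof is in Sec. B.5. Part (A9) needs no lower bound on $h$. Under the condition in (A4) no input can be fit exactly, so minimizers have $\mathbb A=\mathbb B$ in every dimension.

**Remark 1.** A common subspace does not exclude a modality gap. Take two images and two texts with

$$p=(\tfrac23,\tfrac13),\qquad q=(\tfrac13,\tfrac23),\qquad k=\begin{pmatrix}3/2&3/4\\0&3/2\end{pmatrix},\qquad e^{2\beta}<\tfrac43 .$$

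In both modalities, send the first input to a unit vector $z$ and the second to $-z$. Then $s=\operatorname{sign}R_s$, so this pair is a COR by (6) below. The two mean embeddings are $z/3$ and $-z/3$. The angular gap of Yi et al. (2026) is therefore $\pi$.

> **Conclusion 4:** At a minimizer, different subspaces require exact fit. A modality gap does not require different subspaces.

## 5. Conclusion

We asked whether contrastive training reaches its optimal representation and what determines the collapsed subspaces. For underfit data, the COR exists, is unique up to rotation, and is the only second-order stationary point in high dimension. Both modalities then occupy one subspace of bounded dimension. Separate subspaces occur at a minimizer only when some inputs are modeled exactly.

## References

Bangachev, K., Bresler, G., Noman, I., and Polyanskiy, Y. Global minimizers of sigmoid contrastive loss. *NeurIPS*, 2025.

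Behnia, T. and Thrampoulidis, C. Supervised contrastive representation learning: Landscape analysis with unconstrained features. arXiv:2402.18884, 2024.

Boumal, N., Voroninski, V., and Bandeira, A. The non-convex Burer–Monteiro approach works on smooth semidefinite programs. *NeurIPS*, 2016.

Burer, S. and Monteiro, R. Local minima and convergence in low-rank semidefinite programming. *Math. Program.*, 2005.

Cai, Y., Zhang, Z., Liu, Y., and Shi, J. Q. The geometric mechanics of contrastive representation learning. arXiv:2601.19597, 2026.

Chowers, R., Naparstek, O., Barzelay, U., and Weiss, Y. Is the modality gap a bug or a feature? A robustness perspective. arXiv:2603.29080, 2026.

Gui, Y., Ma, C., and Ma, Z. Multi-modal contrastive learning adapts to intrinsic dimensions of shared latent variables. arXiv:2505.12473, 2025.

Gupta, S., Kansal, S., Jegelka, S., Isola, P., and Garg, V. Canonicalizing multimodal contrastive representation learning. arXiv:2602.17584, 2026.

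Jing, L., Vincent, P., LeCun, Y., and Tian, Y. Understanding dimensional collapse in contrastive self-supervised learning. *ICLR*, 2022.

Journée, M., Bach, F., Absil, P.-A., and Sepulchre, R. Low-rank optimization on the cone of positive semidefinite matrices. *SIAM J. Optim.*, 2010.

Lee, J. D., Panageas, I., Piliouras, G., Simchowitz, M., Jordan, M. I., and Recht, B. First-order methods almost always avoid strict saddle points. *Math. Program.*, 2019.

Liang, W., Zhang, Y., Kwon, Y., Yeung, S., and Zou, J. Mind the gap: Understanding the modality gap in multi-modal contrastive representation learning. *NeurIPS*, 2022.

Łojasiewicz, S. Sur les trajectoires du gradient d'une fonction analytique. *Seminari di Geometria, Bologna*, 1984.

McRae, A. and Boumal, N. Benign landscapes of low-dimensional relaxations for orthogonal synchronization on general graphs. *SIAM J. Optim.*, 2024.

Mei, S., Misiakiewicz, T., Montanari, A., and Oliveira, R. Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality. *COLT*, 2017.

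Radford, A. et al. Learning transferable visual models from natural language supervision. *ICML*, 2021.

Schrodi, S., Hoffmann, D., Argus, M., Fischer, V., and Brox, T. Two effects, one trigger: On the modality gap, object bias, and information imbalance in contrastive vision-language models. *ICLR*, 2025.

Srebro, N. and Shraibman, A. Rank, trace-norm and max-norm. *COLT*, 2005.

Waldspurger, I. and Waters, A. Rank optimality for the Burer–Monteiro factorization. *SIAM J. Optim.*, 2020.

Wang, T. and Isola, P. Understanding contrastive representation learning through alignment and uniformity on the hypersphere. *ICML*, 2020.

Yi, L., Douady, R., and Chen, C. The convergent representation of contrastive vision-language models: Geometry, modality gap and shared space alignment. *ICML*, 2026.

Zhang, R. Y. Improved global guarantees for the nonconvex Burer–Monteiro factorization via rank overparameterization. arXiv:2207.01789, 2022.

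# A. More Discussions

## A.1. Related Work

**Optimization landscapes.** Scores form the unit ball of the max-norm (Srebro & Shraibman, 2005), so MCL is a Burer–Monteiro factorization of a convex problem. Rank-deficient stable points of such factorizations are optimal (Burer & Monteiro, 2005; Journée et al., 2010). Lemma 5 is this known principle.

Boumal et al. (2016) obtain rank deficiency for generic linear costs when $h(h+1)/2$ exceeds the number of constraints. Mei et al. (2017) prove approximate optimality with error $O(1/h)$ for linear costs. Theorem 1 adapts their argument, and Lemma 3 uses their averaging over tangent directions inside a chosen subspace.

Exact results with size-independent thresholds are known for synchronization (McRae & Boumal, 2024), for strongly convex objectives with a low-rank solution and no norm constraints (Zhang, 2022), and for supervised contrastive learning with finitely many classes (Behnia & Thrampoulidis, 2024). In these settings, low-rank structure is part of the problem. In Theorem 2 it has to be proved. The count in Theorem S1 is in the spirit of the Birman–Schwinger bound.

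**Representation geometry.** Jing et al. (2022) analyze collapse in linear networks. Gui et al. (2025) study a nonlinear intrinsic dimension as the temperature tends to zero. Gupta et al. (2026) show that two models with matching scores differ by an orthogonal map, under spanning conditions on the embeddings. Theorem 2 derives such a map from stationarity and a property of the data. Other accounts of the modality gap are given by Bangachev et al. (2025), Cai et al. (2026) and Chowers et al. (2026). The last of these also argues, through training dynamics, that a gap does not need dimension collapse.

## A.2. Connections to Previous Hypotheses

**Information bias.** Building on Schrodi et al. (2025), Yi et al. (2026) propose that unequal information in the two modalities induces collapse. It is not needed for either kind of collapse. The heat kernel in Theorem 4 and the example in Sec. 4.2 are both symmetric in $x$ and $y$.

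**Subspace constraint.** Theorems 3 and 4 of Yi et al. (2026) place every embedding outside the shared space $\mathbb A\cap\mathbb B$. By (A9), a minimizer over unrestricted encoders does this only if it recovers the pointwise mutual information exactly. Part (A10) realizes two hyperplanes in that case, at the endpoint $\pi/2$ of their range of angles.

## A.3. Limitations

The threshold $H$ is at least exponential in $1/\tau$ and is far above the dimensions used in practice. We do not claim that it is sharp. The results concern the population loss, unrestricted encoders and a fixed temperature, so they do not describe the landscape in network weights. Density in (A5) refers to the uniform norm, and it need not hold in norms that control derivatives. We do not predict the size of the modality gap.

# B. Proofs

Write $s_x=s(x,\cdot)$, and similarly for other kernels. The symbols $\|\cdot\|_1,\|\cdot\|_2$ denote $L^1,L^2$ norms, and $\operatorname{Var}$ is variance under $p\otimes q$. Each statement about images has a counterpart for texts.

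Below, $M$ may be any number at least $\max\{e^{2\beta},\max k\}$, so $1+2\beta\le M$. If $|s|\le1$, both $e^{\beta s}/Z$ and $e^{\beta s}/W$ lie in $[e^{-2\beta},e^{2\beta}]$. Hence

$$|R_s|\le M,\qquad \iint Q_s=1,\qquad \iint|R_s|\le2,\qquad\gamma\le2 .$$

Let $\mathcal S$ be the set of scores of encoders with values in the closed unit ball, in any dimension. One extra coordinate for each modality restores unit norms without changing the score, so $\inf_{\mathcal S}\mathcal L=\mathcal L^*$. Weighted concatenation of encoders shows that $\mathcal S$ is convex.

**Definition 5** (Weak Stability). Ball-valued encoders $(f,g)$, with model $Q$ and residual $R$, are *weakly stable* if there are bounded measurable $\lambda(x),\mu(y)$ such that

$$\int Rg\,dq=\lambda f,\qquad\int Rf\,dp=\mu g,\qquad\lambda(1-|f|)=0,\qquad\mu(1-|g|)=0, \tag{3}$$

and, for all bounded measurable $u\perp f$ and $v\perp g$,

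$$2\iint R\,u\cdot v\le\int\lambda|u|^2+\int\mu|v|^2+\beta\iint Q\,(u\cdot g+f\cdot v)^2. \tag{4}$$

By (3), $\lambda=\int Rs\,dq$ and $\int\lambda=\int\mu=\iint Rs\le2$.

## B.1. Details of Theorem 1

### B.1.1. Proof of Theorem 1

By Lemma 2, it suffices to treat weakly stable encoders. Choose measurable unit vectors $\hat f,\hat g$ with $f=|f|\hat f$ and $g=|g|\hat g$. Let $s'=f'\cdot g'\in\mathcal S$, with $|f'|=|g'|=1$. For an orthonormal basis $(e_j)$ of $\mathbb R^h$, apply (4) to

$$u=f'_i\,(I-\hat f\hat f^\top)e_j,\qquad v=g'_i\,(I-\hat g\hat g^\top)e_j .$$

Summed over $i$ and $j$, these fields satisfy

$$\sum u\cdot v=s'\big(h-2+(\hat f\cdot\hat g)^2\big),\qquad\sum|u|^2=\sum|v|^2=h-1,\qquad\sum(u\cdot g+f\cdot v)^2\le4 .$$

Since $\iint|R|\le2$, we obtain

$$\iint R\,(s'-s)\le\frac{2(1+\beta)}{h-1}. \tag{5}$$

The loss is convex by Lemma 1, so

$$\mathcal L(s)-\mathcal L(s')\le2\beta\iint R\,(s'-s). \tag{6}$$

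Combining (5) and (6) proves the theorem. ∎

### B.1.2. Technical Lemmas Part 1

**Lemma 1.** *(i) If $|s|\le1$ and $T$ is bounded, the first derivative of $\mathcal L$ at $s$ along $T$ is $-2\beta\iint R_sT$. The second derivative lies between $\beta^2M^{-1}\operatorname{Var}T$ and $2\beta^2\iint Q_sT^2$.*

*(ii) For $s,s'\in\mathcal S$, we have $\beta^2\operatorname{Var}(s-s')\le4M\big(\mathcal L(s)+\mathcal L(s')-2\mathcal L^*\big)$.*

*(iii) The limit $Q^*$ exists, and $\|Q_s-Q^*\|_2^2\le4M^3(\mathcal L(s)-\mathcal L^*)$ for $s\in\mathcal S$.*

*Proof.* Let $\pi_x=e^{\beta s}/Z(x)$ and $\pi^y=e^{\beta s}/W(y)$, viewed as densities on $\mathcal Y$ and $\mathcal X$. Differentiating (1) gives the stated first derivative and the second derivative

$$\beta^2\int\operatorname{Var}_{\pi_x}T\,dp+\beta^2\int\operatorname{Var}_{\pi^y}T\,dq .$$

The upper bound in (i) is immediate. The lower bound follows from $\pi_x,\pi^y\ge1/M$ and the Efron–Stein inequality $\operatorname{Var}T\le\int\operatorname{Var}_qT\,dp+\int\operatorname{Var}_pT\,dq$.

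For (ii), apply the lower bound along the segment from $s$ to $s'$ and use $\mathcal L((s+s')/2)\ge\mathcal L^*$.

The derivative of $\pi_x$ along $T$ is $\beta\pi_x(T_x-\int\pi_xT_x)$, and

$$\Big\|\beta\pi_x\Big(T_x-\int\pi_xT_x\Big)\Big\|_2^2\le\beta^2M\operatorname{Var}_{\pi_x}T\le\beta^2M^2\|T_x\|_2^2 . \tag{7}$$

This derivative is unchanged when a constant is added to $T$. The same holds for $\pi^y$, so $\|Q_s-Q_{s'}\|_2^2\le\beta^2M^2\operatorname{Var}(s-s')$. By (ii), the models of minimizing sequences are Cauchy and have a common limit. Letting $\mathcal L(s')\to\mathcal L^*$ gives (iii). ∎

**Lemma 2.** *Stable pairs are weakly stable. In each dimension, $\mathcal L$ has a minimizer over ball-valued encoders. Such a ball minimizer is weakly stable, with $\lambda=|\int Rg\,dq|$ and $\mu=|\int Rf\,dp|$.*

*Proof.* For a stable pair, the vanishing first derivative makes $\int Rg\,dq$ parallel to $f$. This gives (3). For a ball minimizer, $f(x)$ maximizes the inner product with $\int Rg\,dq$ over the ball. This gives (3) with the stated multipliers.

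In both cases the curves (2) are feasible, and

$$f_t\cdot g_t=s+t(u\cdot g+f\cdot v)+t^2\big(u\cdot v-\tfrac12(|u|^2+|v|^2)s\big)+O(t^3).$$

The first derivative of the loss vanishes by (3). Its second derivative is nonnegative, which gives (4) by Lemma 1(i).

For existence, take a minimizing sequence whose encoders converge weakly in $L^2$. The limits are ball-valued. The scores are bounded and converge when tested against product functions, so they converge weakly. Finally, $\mathcal L$ is convex and $L^2$-continuous on $\{|s|\le1\}$, hence weakly lower semicontinuous. ∎

## B.2. Details of Theorem 2

For weakly stable encoders, let $\Sigma=\int ff^\top+\int gg^\top$. Given $2\le m<h$, let $V$ be spanned by orthonormal eigenvectors for the $m$ smallest eigenvalues of $\Sigma$. Let $\sigma$ be the largest of these eigenvalues. Since $\operatorname{tr}\Sigma\le2$,

$$\varepsilon:=2\beta M\sigma\le\frac{2M^2}{h-m}. \tag{8}$$

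### B.2.1. Proof of Theorem 2

Let $(f,g)$ be weakly stable in dimension $h\ge H$. Such encoders exist by Lemma 2. Take $m=\lceil8M/\gamma\rceil+1\le12M/\gamma$.

The proof of Theorem 1 and Lemma 1(iii) give $\|R-R^*\|_2^2\le4M^5/(h-1)$. Together with (8) and the choice of $H$, this yields

$$\varepsilon\le\delta,\qquad\|R-R^*\|_1\le w\gamma/8 .$$

**Step 1: One test function for each cell.** Let $A$ be an image cell of positive mass. The average of $\|R_x\|_1$ over $A$ is at least $7\gamma/8$. Choose $x_A\in A$, outside the null set of Lemma 4, with $\|R_{x_A}\|_1\ge7\gamma/8$. Put $b=\operatorname{sign}R_{x_A}$.

By Lemmas 3 and 4, almost every $x\in A$ satisfies $\|R_x-R_{x_A}\|_1\le4M^2\sqrt{2\delta}=\gamma/8$. The factor $\omega$ of Lemma 3 satisfies $|R(1-\omega)|\le M/(m-1)\le\gamma/8$. Therefore

$$\int R(x,y)\,\omega(x,y)\,b(y)\,dq\ge\gamma/2\qquad\text{for almost every }x\in A .$$

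**Step 2: Reciprocal multipliers are integrable.** For $\eta>0$, apply Lemma 3 to this $b$ and to $a=\frac{\gamma/2}{\lambda+\varepsilon+\eta}\mathbf 1_A$. Since $\int(\mu+\varepsilon)b^2\le3$, we get

$$\frac{\gamma^2}2\int_A\frac{dp}{\lambda+\varepsilon+\eta}\le\frac{\gamma^2}4\int_A\frac{dp}{\lambda+\varepsilon+\eta}+3 .$$

Let $\eta\downarrow0$ and sum over the at most $1/w$ cells. Doing the same for texts gives

$$\int\frac{dp}{\lambda+\varepsilon}\le J,\qquad\int\frac{dq}{\mu+\varepsilon}\le J, \tag{9}$$

with $J=12/(w\gamma^2)$.

**Step 3: Collapse and optimality.** Theorem S1 gives

$$\operatorname{rank}\Sigma\le m+576M^4w^{-2}\gamma^{-4}\le h-m .$$

Hence $\sigma=\varepsilon=0$. Now (9) gives $\lambda,\mu>0$ almost everywhere, so $|f|=|g|=1$ by (3). By Lemma 5, $(f,g)$ is a COR. This proves existence and (A3).

By (3), $f=\lambda^{-1}\int Rg\,dq\in\mathbb B$, and likewise $g\in\mathbb A$. Thus $\mathbb A=\mathbb B$. Its dimension is at most $2M^2J^2$ by the case $\sigma=0$ of Theorem S1. This proves (A1).

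**Step 4: Uniqueness.** Let $(f',g')$ be any COR. By Lemma 1(ii), $s'=s+c$ for a constant $c$. Lemma 5 gives $\lambda f'=\int Rg'\,dq$ and $\mu g'=\int Rf'\,dp$. So, for all $x,\tilde x$ in a set of full measure,

$$\lambda(x)\,f'(x)\cdot f'(\tilde x)=\int R(x,y)\,s'(\tilde x,y)\,dq=\lambda(x)\,f(x)\cdot f(\tilde x)+c\int R(x,y)\,dq .$$

Taking $\tilde x=x$ shows that the last term vanishes. Thus $f$ and $f'$ have the same Gram kernel, and $f'=Of$ for a linear isometry $O$ on $\mathbb A$. Then $g'=\mu^{-1}\int R\,Of\,dp=Og$. This proves (A2). ∎

**Proof of Corollary 1.** We use two standard results. Gradient trajectories of an analytic function on a compact analytic manifold converge to critical points (Łojasiewicz, 1984). For a $C^1$ diffeomorphism, the initial points whose orbits converge to a fixed point with an eigenvalue of modulus greater than one form a null set (Lee et al., 2019).

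Apply the second result to the time-one map of the flow. For almost every initialization, the limit has positive semidefinite Hessian and is therefore stable. Now use (A3) and (A2). ∎

### B.2.2. Auxiliary Theorem

**Theorem S1.** *If weakly stable encoders satisfy (9) for some finite $J$, then $\operatorname{rank}\Sigma\le m+4M^4J^2$. If also $\sigma=0$, then $\operatorname{rank}\Sigma\le2M^2J^2$.*

*Proof.* Work on the disjoint union $\mathcal X\sqcup\mathcal Y$ with measure $p+q$. Let $F$ equal $f$ on $\mathcal X$ and $g$ on $\mathcal Y$. Let $\Lambda$ equal $\lambda+\varepsilon$ and $\mu+\varepsilon$ respectively. By Lemma 3 and (9), $\Lambda>0$ almost everywhere and $\int\Lambda^{-1}\le2J$. Let $\mathbf R$ be the symmetric kernel that equals $R$ between the two parts and zero within each. Then (3) reads

$$\Lambda F=\mathbf RF+\varepsilon F .$$

Put $U=V^\perp\cap\operatorname{range}\Sigma$. Then $\operatorname{rank}\Sigma\le m+\dim U$, and $\operatorname{rank}\Sigma=\dim U$ if $\sigma=0$. Let $F_U$ be the projection of $F$ onto $U$. The matrix $G=\int\Lambda F_UF_U^\top$ is positive definite on $U$. The coordinates of $\varphi=G^{-1/2}F_U$ are orthonormal for the weight $\Lambda$, and $\Lambda\varphi=\mathbf R\varphi+\varepsilon\varphi$. Hence

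$$\sqrt{\dim U}=\Big(\int\frac{|\Lambda\varphi|^2}\Lambda\Big)^{1/2}\le\Big(\int\frac{|\mathbf R\varphi|^2}\Lambda\Big)^{1/2}+\varepsilon\Big(\int\frac{|\varphi|^2}\Lambda\Big)^{1/2}. \tag{10}$$

Apply Bessel's inequality for the weight $\Lambda$ to $\mathbf R(z,\cdot)/\Lambda$. It gives

$$|\mathbf R\varphi(z)|^2\le\int\frac{\mathbf R(z,\cdot)^2}\Lambda\le M^2J .$$

So the first term on the right of (10) is at most $\sqrt2MJ$. This settles the case $\sigma=0$.

Suppose $\sigma>0$. For a unit vector $e\in U$, the bound $|e\cdot F|\le1$ and Cauchy–Schwarz give

$$\sigma\le\int(e\cdot F)^2\le\int|e\cdot F|\le\sqrt{2J}\,\sqrt{e^\top Ge}.$$

Thus $G\succeq\frac{\sigma^2}{2J}I$ on $U$, and $|\varphi|\le\sqrt{2J}/\sigma$ everywhere. The last term of (10) is at most $2J\varepsilon/\sigma=4\beta MJ$. Altogether,
$$\sqrt{\dim U}\le(\sqrt2+4\beta)MJ\le2M^2J. \qquad ∎$$

### B.2.3. Technical Lemmas Part 2

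In the next three lemmas, $(f,g)$ is weakly stable.

**Lemma 3.** *There is a measurable $\omega(x,y)$ with $|1-\omega|\le1/(m-1)$ such that, for all bounded $a(x)$ and $b(y)$,*

$$2\iint R\,\omega\,ab\le\int(\lambda+\varepsilon)a^2+\int(\mu+\varepsilon)b^2 .$$

*In particular, $\lambda,\mu\ge-\varepsilon$ almost everywhere.*

*Proof.* If $u$ and $v$ take values in $V$, then

$$\beta\iint Q(u\cdot g+f\cdot v)^2\le2\beta M\iint\big((u\cdot g)^2+(f\cdot v)^2\big)\le\varepsilon\Big(\int|u|^2+\int|v|^2\Big).$$

Choose measurable unit vectors $\hat f,\hat g\in V$ parallel to the projections of $f,g$ onto $V$. Where a projection vanishes, use a fixed unit vector. For an orthonormal basis $(e_j)$ of $V$, the fields

$$u=a\,(I-\hat f\hat f^\top)e_j,\qquad v=b\,(I-\hat g\hat g^\top)e_j$$

lie in $V$ and are orthogonal to $f$ and $g$ respectively. Sum (4) over $j$ and divide by $m-1$. This gives the inequality with $\omega=(m-2+(\hat f\cdot\hat g)^2)/(m-1)$. Taking $a=0$ or $b=0$ gives the last claim. ∎

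**Lemma 4.** *Suppose $\lambda\ge-\varepsilon_0$ with $\varepsilon_0\ge0$. For $x,x'$ outside a null set, with $\ell=\ell(x,x')$,*

$$\big(\lambda(x)+\lambda(x')\big)\big(1-f(x)\cdot f(x')\big)+\frac\beta{2M}\|s_x-s_{x'}\|_2^2\le\ell\,|f(x)-f(x')|, \tag{11}$$

$$\|R_x-R_{x'}\|_1\le4M^2\sqrt{\ell+\varepsilon_0}. \tag{12}$$

*Proof.* By (3), the first term of (11) equals $\int(R_x-R_{x'})(s_x-s_{x'})\,dq$. The contribution of $k$ to this integral is at most the right side of (11). It remains to show that

$$\int(Q_x-Q_{x'})(s_x-s_{x'})\,dq\ge\frac\beta{2M}\|s_x-s_{x'}\|_2^2 .$$

The part $e^{\beta s_x}/(2Z(x))$ of $Q_x$ is the gradient of a convex function of $s_x$, so its contribution is nonnegative. The part $e^{\beta s_x}/(2W)$ has pointwise derivative between $\beta/(2M)$ and $\beta M/2$ in $s_x$. This proves (11).

The first term of (11) is at least $-4\varepsilon_0$, so $\|s_x-s_{x'}\|_2^2\le8M(\ell+\varepsilon_0)/\beta$. By (7) and the derivative bound just used,
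$$\|Q_x-Q_{x'}\|_2\le\beta M\|s_x-s_{x'}\|_2\le2M^2\sqrt{\ell+\varepsilon_0}.$$
Adding $\|k_x-k_{x'}\|_1=\ell\le\sqrt{2\ell}$ gives (12). ∎

**Lemma 5.** *If $\Sigma$ is singular, then $\mathcal L(s)=\mathcal L^*$, and the form*

$$B(a,b)=\int\lambda a^2+\int\mu b^2-2\iint R\,ab$$

*is nonnegative. Moreover, every COR $(f',g')$ satisfies $\lambda f'=\int Rg'\,dq$ and $\mu g'=\int Rf'\,dp$.*

*Proof.* Take a unit vector $z\in\ker\Sigma$ and put $u=az$, $v=bz$ in (4). The last term vanishes, so $B\ge0$. For any pair $(f',g')$, (6) gives

$$\mathcal L(s')-\mathcal L(s)\ge2\beta\iint R\,(s-s')=\beta\sum_iB(f'_i,g'_i)\ge0 .$$

If $(f',g')$ is a COR, each $(f'_i,g'_i)$ minimizes $B$. The stated equations are the first-order conditions for this. ∎

## B.3. Details of Theorem 3

### B.3.1. Proof of Theorem 3

Ball minimizers satisfy (12) with $\varepsilon_0=0$. As $h\to\infty$, their residuals converge to $R^*$ in $L^2$. Along a subsequence, almost every row converges in $L^1$. So, outside a null set,

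$$\|R^*_x-R^*_{x'}\|_1\le4M^2\sqrt{\ell(x,x')}. \tag{13}$$

**Proof of (A4).** The function $Q^*$ takes values in $I=[e^{-2\beta},e^{2\beta}]$. Hence $\|R^*_x\|_1\ge\int\operatorname{dist}(k(x,y),I)\,dq$. The right side is continuous and positive on the compact space $\mathcal X$. The same holds for texts.

**Proof of (A5).** By symmetry, it suffices to show that $\{\gamma_X>0\}$ is open and dense. We use one value of $M$ throughout each neighborhood considered.

**Step 1: Openness.** Replacing $k$ by $k'$ changes the loss by at most $2\beta\|k-k'\|_\infty$. By Lemma 1(iii), $R^*$ therefore depends continuously on $k$, as an element of $L^1$.

Given $\eta>0$, partition $\mathcal X$ into finitely many cells of $\ell$-diameter at most $\eta$. For data within $\eta$ of $k$, the diameters are at most $3\eta$. By (13), $\gamma_X$ is then within $4M^2\sqrt{3\eta}$ of the least average of $\|R^*_x\|_1$ over a cell of positive mass. These averages are continuous in the data. Since $\eta$ is arbitrary, $\gamma_X$ is continuous.

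**Step 2: Positive data with $R^*\ne0$ are dense.** Mixing $k$ with the constant $1$ makes it positive. If $R^*=0$, then $k$ has nuclear norm at most $e^{2\beta}$ by Lemma 6. It thus suffices to find continuous kernels $T$ with zero row and column integrals, $|T|\le4$, and arbitrarily large nuclear norm. We can then add a small multiple of $T$ to $k$.

Place an $n\times n$ Hadamard matrix on partitions of $\mathcal X$ and $\mathcal Y$ into $n$ cells of equal mass. This kernel has nuclear norm $\sqrt n$. Approximate it in $L^2$ by continuous kernels bounded by $1$. By lower semicontinuity, a close approximation has nuclear norm at least $\sqrt n-1$. Centering its rows and columns changes the uniform and nuclear norms by at most $3$.

**Step 3: The model is Lipschitz on some ball.** Fix $k_0>0$ with optimal residual $R_0^*\ne0$. Choose $|a|,|b|\le1$ with $\iint R_0^*\,ab=3c>0$. Consider data $k$ near $k_0$ and a ball minimizer in a large dimension. Applying (5) with $s'=ab$ gives $\int\mu\ge2c$. So $\mu\ge2c$ on a set of positive measure.

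By Lemma 2 and (12), $|\mu(y)-\mu(y')|\le4M^2\sqrt{\ell(y,y')}$. Hence $\mu\ge c$ almost everywhere on some metric ball of radius $\rho$. Here $\rho>0$ is the same for all $k$ sufficiently near $k_0$ and all large $h$.

On this ball $|g|=1$, and (11) gives $|g(y)-g(y')|\le\ell(y,y')/c$. The logarithm of each of the two terms of $Q$ is $2\beta$-Lipschitz in $g(y)$. With $L=2\beta M/c$, it follows that

$$|Q(x,y)-Q(x,y')|\le L\,\ell(y,y')\qquad\text{for all }x\text{ and almost all }y,y'\text{ in the ball}. \tag{14}$$

**Step 4: Make every row violate (14).** Fix a small $\eta>0$ and put $\theta=1/(4+6L)$. The marginals have full support and no atoms, so we can make the following choices.

- Continuous $\phi_1,\dots,\phi_n:\mathcal X\to[0,1]$ with $\int\phi_i\le\theta$, such that the sets $\{\phi_i=1\}$ cover $\mathcal X$.
- Finitely many disjoint nonempty open sets $Y_j\subset\mathcal Y$, such that every ball of radius $\rho$ contains one of them. On each $Y_j$, every row of $k_0$ oscillates by at most $\theta\eta$.
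- Continuous mean-zero functions $\psi_{ij}$ with disjoint supports in $Y_j$ and $|\psi_{ij}|\le1$. Each equals $1$ on a nonempty open set $Y_{ij}$, and all vanish on a nonempty open set $Y_{0j}\subset Y_j$.

Define admissible data within $\eta$ of $k_0$ by

$$k=k_0+\eta\sum_{i,j}\Big(\phi_i-\int\phi_i\Big)\psi_{ij}.$$

Take $Y_j$ inside the ball of Step 3. Given $x$, choose $i$ with $\phi_i(x)=1$. For $y\in Y_{ij}$ and $y'\in Y_{0j}$,

$$k(x,y)-k(x,y')\ge\eta(1-2\theta),\qquad\ell(y,y')\le3\theta\eta .$$

By (14), $R(x,y)-R(x,y')\ge\eta/2$. Averaging over $y$ and $y'$ gives $\|R_x\|_1\ge\frac\eta2\min_{i\ge0,\,j}q(Y_{ij})$. This bound is independent of $x$ and $h$. Letting $h\to\infty$ gives $\gamma_X>0$.

**Proof of (A6).** We first show that $R^*=0$ if and only if $\tau\le\tau_c$. By Lemma 1(ii), a minimizing sequence has a subsequence converging in $L^2$ to some $s^*\in\overline{\mathcal S}$, and $Q_{s^*}=Q^*$. Lemma 6(ii) then shows that $R^*=0$ exactly when $k>0$ and $\tau\log k+c\in\overline{\mathcal S}$ for some $c$. The set $\overline{\mathcal S}$ is closed, bounded, convex and contains $0$. So this condition is equivalent to $\tau\le\tau_c$.

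By (13), $x\mapsto\|R^*_x\|_1$ has a continuous version. It is invariant under the symmetries of the data, because they preserve minimizing sequences. For homogeneous data it is therefore constant, and likewise for texts. Such data are underfit exactly when $R^*\ne0$.

If $\tau\le\tau_c$, any COR has $Q_s=k$, so $s=\tau\log k+c$. This is impossible when $\log k$ has infinite rank. By Lemma 5, every stable pair then has nonsingular $\Sigma$. ∎

### B.3.2. Technical Lemmas Part 3

**Lemma 6.** *(i) For $s\in\mathcal S$, the operator with kernel $Q_s$ has nuclear norm at most $e^{2\beta}$. The same holds for $Q^*$.*

*(ii) A bounded function $s$ satisfies $Q_s=k$ if and only if $k>0$ and $s=\tau\log k+c$. When $k>0$, these are exactly the minimizers of $\mathcal L$ over bounded functions.*

*Proof.* (i) The power series of the exponential gives $e^{\beta f\cdot g}=\langle\Phi(f),\Phi(g)\rangle$ in a Hilbert space, with $\|\Phi\|^2\le e^\beta$. Since $Z\ge e^{-\beta}$, the nuclear norm of $e^{\beta s}/Z$ is at most $\|\Phi(f)/Z\|_2\|\Phi(g)\|_2\le e^{2\beta}$. The term with $W$ is similar. The bound passes to $Q^*$ by lower semicontinuity.

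(ii) If $Q_s=k$, then $k$ is bounded away from zero. When $k>0$, direct substitution gives $Q_{\tau\log k}=k$. Lemma 1(i) extends to all bounded $s$, with $M$ replaced by a constant depending on $\|s\|_\infty$. So $\mathcal L$ is strictly convex modulo constants, and its critical points are the solutions of $Q_s=k$. ∎

## B.4. Details of Theorem 4

Embed the COR in a dimension where $\Sigma$ is singular. By (A2), its score is invariant under the symmetries. The functions $\lambda,\mu,Z,W$ are therefore invariant. They have continuous versions by Lemma 4, so they are constant. Integrating gives $\lambda=\mu>0$ and $Z=W$.

Thus $Q=e^{\beta s}/Z$, and $R$ has zero row and column integrals. From (3),

$$\int f=\int g=0,\qquad\int ff^\top=\lambda^{-1}\iint R\,fg^\top=\int gg^\top .$$

Lemma 5 shows that $R$ has operator norm at most $\lambda$. By (3), at least $D$ of its singular values equal $\lambda$.

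Write $\varsigma_0\ge\varsigma_1\ge\cdots$ for singular values. Lemma 6 gives $\varsigma_j(Q)\le e^{2\beta}/(j+1)$. Weyl's inequality $\varsigma_{i+j}(S+T)\le\varsigma_i(S)+\varsigma_j(T)$ then gives

$$\lambda\ge\rho_n-\frac{e^{2\beta}}{n+1}. \tag{15}$$

**Upper bound.** If $D\ge n+i+2$, then $\lambda=\varsigma_{n+i+1}(R)\le\rho_i+e^{2\beta}/(n+2)$. With (15), this contradicts the hypothesis of (A7).

**Lower bound.** We have $\iint s=0$ and $\iint s^2=\operatorname{tr}\big[(\int ff^\top)^2\big]\ge1/D$. For $0\le\theta\le\beta$, the probability density proportional to $e^{\theta s}$ is at least $e^{-2\beta}$. The derivative in $\theta$ of the mean of $s$ under this density is the variance of $s$, which is at least $e^{-2\beta}/D$. Therefore $\iint Qs\ge\beta e^{-2\beta}/D$, and

$$\lambda=\iint Rs\le1-\frac{\beta e^{-2\beta}}D .$$

Together with (15), this proves (A8).

**Heat kernel.** Since $k(x,x)\to\infty$ as $t\to0$, the data are underfit for small $t$ by (A4). Here $\rho_n=e^{-t\nu_n}$, and Weyl's law gives $\nu_n\sim c\,n^{2/d}$ for the Laplace eigenvalues. Take $n=\lceil t^{-d/(d+2)}\rceil$. Then $1-\rho_n\sim c/n$, so (A8) gives $D=\Omega(n)$. For a fixed integer $C>1$, we have $\rho_n-\rho_{Cn}\sim c(C^{2/d}-1)/n$. If $C$ is large, (A7) applies with $i=Cn$ and gives $D=O(n)$. ∎

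## B.5. Details of Theorem 5

**Proof of (A9).** Let $z\perp\mathbb B$ be a unit vector and let $A\subset\mathcal X$ be a Borel set. Replace $f$ by $f-2(z\cdot f)z$ on $A$. The score is unchanged, so the new pair is also a minimizer and has the same residual.

Take the inner product of the second equation of (3) with $z$, for both pairs, and subtract. This gives

$$\int_AR(x,y)\,\big(z\cdot f(x)\big)\,dp=0\qquad\text{for almost every }y .$$

Since $A$ is arbitrary, $R(x,y)\,(z\cdot f(x))=0$ almost everywhere. Letting $z$ range over a basis of $\mathbb B^\perp$ proves the first claim. The second follows from Lemma 6(ii).

**Proof of (A10).** We have $\log k=(\xi,\xi_0,1)\cdot(\zeta,1,\zeta_0)$. For small $\tau$, the function $\tau\log k$ is thus a score of ball-valued encoders in dimension $r+2$, and of a pair in dimension $r+4$. By Lemma 6(ii), minimizers exist and all have $s=\tau\log k+c$. By nondegeneracy, $s$ has rank $r+2$.

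Let $P_{\mathbb B}$ be the orthogonal projection onto $\mathbb B$. Using the pseudoinverse,

$$P_{\mathbb B}f(x)=\Big(\int gg^\top\Big)^{+}\int s(x,y)\,g(y)\,dq .$$

This is a nonconstant affine function of $(\xi_0(x),\xi(x))$. So $|P_{\mathbb B}f|^2-1$ is a nonzero quadratic polynomial in these variables, and it vanishes only on a null set. Hence $f\notin\mathbb B$ almost everywhere. The same argument applies to $g$.

If $P_{\mathbb B}$ were injective on $\mathbb A$, then $f$ itself would be a nonconstant affine function of $(\xi_0,\xi)$. The identity $|f|^2=1$ would then contradict nondegeneracy. So $\mathbb A$ contains a unit vector $n_B\perp\mathbb B$. The restriction of $P_{\mathbb B}$ to $\mathbb A$ has the same rank as $s$, so $\dim\mathbb A\ge r+3$.

Likewise, $\mathbb B$ contains a unit vector $n_A\perp\mathbb A$, and $\dim\mathbb B\ge r+3$. Both subspaces are proper. When $h=r+4$, they are therefore hyperplanes, with normals $n_A\perp n_B$. ∎
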